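# Optimal Approximation Factors for Containment in a Fixed Number of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-containment problem, a finite subset of $\mathbb R^n$ is to be covered by homothets of convex containers $C_1,\dots,C_k$ so that the largest dilatation factor is as small as possible. Brandenberg and Roth obtained the approximation factor $\frac{n}{n+1}(1+\sigma)$, where $\sigma$ bounds the Minkowski asymmetry of the containers. This factor can be as large as $n$, even for $k=2$. For fixed $k$ and polytopal containers in arbitrary dimension, we achieve the factor $\min\{k,1+\sigma\}$ in polynomial time. For fixed $k$ and $\sigma$, every smaller constant is NP-hard to achieve, already for identical containers given by inequalities. More generally, we determine exactly which combinations of individual factors are attainable under individual asymmetry bounds, assuming $\mathrm P\ne\mathrm{NP}$. A randomized variant reaches $\min\{k,1+\sigma\}$ in time $k^k$ times a polynomial. For different containers, this dependence on $k$ is optimal up to a constant factor in the exponent, under the randomized Exponential Time Hypothesis.

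**Keywords:** approximation algorithms, containment, $k$-center, Minkowski asymmetry, convex relaxation, hardness of approximation, hypergraph coloring.

## 1 Introduction

We study how well a point set $P\subset\mathbb R^n$ can be covered by translated and dilated copies of given convex bodies $C_1,\dots,C_k$ when the dimension is part of the input. For identical containers this is the $k$-center problem with respect to a possibly non-symmetric gauge.

Exact solution is NP-hard already for two Euclidean balls or three cubes [12]. For Euclidean balls and fixed $k$, core-sets give an approximation scheme [1]. For identical symmetric containers, the greedy algorithm of Gonzalez [8] has factor 2.

General and different containers were treated by Brandenberg and Roth [4]. Their diameter partitioning algorithm has approximation factor $\frac n{n+1}(1+\sigma)$, where $\sigma\in[1,n]$ is the largest Minkowski asymmetry of a container [4, Lemma 4]. It is polynomial for $k=2$, while for $k\geq3$ it has to solve a hard coloring problem. For simplices the factor is $n$. Brandenberg and König later refined the underlying geometric inequality and showed that it is tight [3]. They also proved that core-sets for general containers need size linear in $n$, for any constant accuracy [2]. We know of no earlier dimension-independent guarantee for general $k$-containment, even for $k=2$.

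We show that, for polytopes and fixed $k$, the best constant factor attainable in polynomial time is exactly
$$\min\{k,\,1+\sigma\},$$
unless $\mathrm P=\mathrm{NP}$. In particular, the factor for two arbitrary polytopes drops from $n$ to 2. For two symmetric polytopes, the factor $2n/(n+1)$ of [4] cannot be replaced by a constant below 2. Both facts are special cases of a dichotomy in which every container has its own asymmetry bound and its own factor (Theorem 1).

Our algorithms build on the convex relaxation with reference points from [4, Sect. 4]. There it supplies bounds for branch-and-bound and is rounded without a guarantee. We combine it with two standard devices: guessing one point per cluster (see e.g. [7]) and threshold rounding [10]. The factor $k$ has a counterpart in submodular load balancing [14]. Radii, however, are not subadditive on disjoint sets, and this is why reference points are needed. The hardness proof uses a theorem of Guruswami and Lee on balanced hypergraph colorings [9]. Such colorings have also been used to prove hardness of vector scheduling [13].

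Section 2 fixes the notation and states the dichotomy. Section 3 contains the deterministic algorithm and Sect. 4 the randomized one. The lower bounds are proved in Sect. 5. Section 6 deals with ellipsoids, and with identical containers when $k$ is part of the input.

## 2 Problem Formulation

A *container* is a compact convex set $C\subset\mathbb R^n$ with the origin in its interior. For bounded $S\subset\mathbb R^n$ let
$$R(S,C)=\min\{\rho\ge0:\ S\subset c+\rho C\text{ for some }c\in\mathbb R^n\}.$$
The *Minkowski asymmetry* of $C$ is $\sigma(C)=R(-C,C)$, which is $1/s_C$ in the notation of [4]. It equals 1 for symmetric containers and $n$ for simplices. We write $[k]=\{1,\dots,k\}$. Partitions are ordered and may have empty parts.

**$k$-CONTAINMENT**

*Input:* $n\in\mathbb N$, a set $P\subset\mathbb Q^n$ of $m\ge1$ points, containers $C_1,\dots,C_k\subset\mathbb R^n$.

*Task:* Find a partition $P=P_1\cup\dots\cup P_k$ minimizing $\max_iR(P_i,C_i)$.

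The optimal value is denoted by $\rho^*$. In statements about running times, a *polytope* is given by rational inequalities or rational vertices, and "poly" is a polynomial in the input length whose degree does not depend on $k$.

For a polytope $C$ and $\rho\geq0$, the condition $x\in\rho C$ is linear in $(x,\rho)$. It reads $Ax\le\rho b$ in the first presentation, and $x=\sum_j\mu_jv_j$, $\sum_j\mu_j=\rho$, $\mu\ge0$ in the second. Hence radii of finite sets can be computed by linear programming. The same holds for $\sigma(C)$ [3, Lemma 3.5].

**Definition 1.** *Let $\alpha=(\alpha_1,\dots,\alpha_k)$ with all $\alpha_i\ge1$. An* $\alpha$-cover *is a partition of $P$ with $R(P_i,C_i)\le\alpha_i\rho^*$ for all $i$. For $I\subset[k]$ put*
$$\tau(I)=\sum_{i\in I}\frac1{\alpha_i}.$$

If all $\alpha_i$ equal $a$, an $\alpha$-cover is an $a$-approximation in the usual sense.

**Theorem 1.** *Fix $k$, rational numbers $\alpha_1,\dots,\alpha_k\ge1$, and bounds $\sigma_1,\dots,\sigma_k\ge1$, each rational or $\infty$. Let*
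$$J=\{i\in[k]:\ \alpha_i<1+\sigma_i\}.$$
*Consider the instances, of arbitrary dimension, in which every $C_i$ is a polytope with $\sigma(C_i)\le\sigma_i$.*

*a) If $\tau(J)\le1$, an $\alpha$-cover can be computed in time $(m+1)^k\cdot\mathrm{poly}$.*

*b) If $\tau(J)>1$, computing an $\alpha$-cover is NP-hard for polytopes given by inequalities. If all $\alpha_i$ are equal and all $\sigma_i$ are equal, this holds even for $C_1=\dots=C_k$.*

Part a) is proved in Sect. 3 and part b) in Sect. 5.1.

**Corollary 1.** *For the instances in Theorem 1, assume $\sigma_1\ge\dots\ge\sigma_k$ and put*
$$a^*=\max_{t\in[k]}\ \min\{t,\,1+\sigma_t\}.$$
*An $a^*$-approximation can be computed in polynomial time. For every constant $a$ with $1\le a<a^*$, computing an $a$-approximation is NP-hard. If all $\sigma_i$ equal $\sigma$, then $a^*=\min\{k,1+\sigma\}$, and the hardness holds for identical containers.*

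*Proof.* Let all $\alpha_i$ equal $a$, which we may take to be rational. Then $\tau(J)>1$ means $|J|>a$. Since $J$ is an initial segment of $[k]$, this holds if and only if some $t$ satisfies both $a<t$ and $a<1+\sigma_t$. That is the condition $a<a^*$. ∎

For example, two arbitrary polytopes together with any fixed number of symmetric ones still allow the factor 2.

## 3 Rounding a Convex Relaxation

In this section and the next we fix $\alpha$ and a set $J\subset[k]$ that is *admissible*, meaning that
$$\tau(J)\le1\qquad\text{and}\qquad\alpha_i\ge1+\sigma(C_i)\ \text{ for all }i\notin J.$$
The set $J$ in Theorem 1a) is admissible. For the analysis we also fix an optimal partition $P_1^*,\dots,P_k^*$ and centers $c_i^*$ with $P_i^*\subset c_i^*+\rho^*C_i$.

### 3.1 Reference Points

A single known point controls the radius of a cluster in two ways. The first depends on the asymmetry and the second does not.

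**Lemma 1.** *Let $C$ be a container, $S\subset\mathbb R^n$ finite, and $q\in\mathbb R^n$.*

*a) If $R(\{p,q\},C)\le r$ for all $p\in S$, then $R(S,C)\le(1+\sigma(C))\,r$.*

*b) Let $a\ge1$ and $q\in c+\rho C$. If for every $p\in S$ there is a $\lambda_p\ge1/a$ with $q+\lambda_p(p-q)\in c+\rho C$, then $R(S,C)\le a\rho$.*

*Proof.* a) We have $S\subset q+r(C-C)$. Since $-C$ lies in a translate of $\sigma(C)C$, the set $C-C$ lies in a translate of $(1+\sigma(C))C$.

b) By convexity, $q+\frac1a(p-q)\in c+\rho C$. Therefore $p\in ac-(a-1)q+a\rho C$, and this set does not depend on $p$. ∎

### 3.2 The Relaxation

Let $A\subset J$ and $Q\subset P$ be nonempty, and let a reference point $q_i$ be given for each $i\in A$. We minimize $\rho$ over the variables $\rho$, $c_i$, $\lambda_{ip}$, subject to
$$
\begin{aligned}
q_i&\in c_i+\rho C_i &&(i\in A),\\
q_i+\lambda_{ip}(p-q_i)&\in c_i+\rho C_i &&(i\in A,\ p\in Q),\\
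\rho\ge0,\qquad 0&\le\lambda_{ip}\le1 &&(i\in A,\ p\in Q),
\end{aligned}\tag{1}
$$
and
$$\sum_{i\in A}\lambda_{ip}\ge\tau(A)\qquad(p\in Q).\tag{2}$$

This convex program is feasible: take $\lambda_{ip}=1/\alpha_i$ and $\rho$ large. By compactness it attains its minimum, which we call $\bar\rho$. For polytopes it is a linear program.

The relaxation in [4] requires the multipliers of each point to sum to 1. The weaker condition (2) suffices for rounding, and Sect. 4 makes use of the difference.

### 3.3 Partitioning Procedures

The first procedure takes a number $r\geq 0$, a set $I\subset[k]$, and reference points $q_i\in P$ for $i\in I$.

**Algorithm 1**

1. Start with $P_1=\dots=P_k=\emptyset$.
2. For each $i\in I\setminus J$ in turn, put into $P_i$ all unassigned points $p$ with $R(\{p,q_i\},C_i)\le r$.
3. Let $Q$ be the set of points still unassigned, and let $A=I\cap J$. If $Q=\emptyset$, return the partition. Otherwise, if $A=\emptyset$, return nothing.
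4. Minimize $\rho$ subject to (1) and (2). Put each $p\in Q$ into one part $P_i$ with $i\in A$ and $\lambda_{ip}\ge1/\alpha_i$. Return the partition.

The index needed in Step 4 exists by (2) and the definition of $\tau(A)$.

Let
$$\mathcal R=\{R(\{p,q\},C_i):\ p,q\in P,\ i\in[k]\}.$$
This set contains 0 and has at most $km^2$ elements. Let $r^*$ be its largest element not exceeding $\rho^*$. Then $R(\{p,q\},C_i)\le r^*$ whenever $p,q\in P_i^*$.

We call an input of Algorithm 1 *correct* if $r=r^*$ and $q_i\in P_i^*$ for all $i\in I$. We write $U=\bigcup_{i\notin I}P_i^*$ for the union of the optimal parts that have no reference point.

**Lemma 2.** *Suppose the input of Algorithm 1 is correct.*

*a) $Q\subset U\cup\bigcup_{i\in A}P_i^*$.*

*b) If $Q=\emptyset$, or if Step 4 is reached and $\bar\rho\le\rho^*$, the algorithm returns an $\alpha$-cover.*

*c) If $U=\emptyset$, the algorithm returns an $\alpha$-cover.*

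*Proof.* a) For $i\in I\setminus J$, every $p\in P_i^*$ satisfies $R(\{p,q_i\},C_i)\le r^*$. So it is assigned to some part in Step 2.

b) For $i\in I\setminus J$, Lemma 1a) and admissibility give $R(P_i,C_i)\le(1+\sigma(C_i))r^*\le\alpha_i\rho^*$. For a part filled in Step 4, Lemma 1b) gives $R(P_i,C_i)\le\alpha_i\bar\rho\le\alpha_i\rho^*$. All other parts are empty.

c) By b) we may assume $Q\ne\emptyset$. Then $A\neq\emptyset$ by a). For every correct input, the values
$$\rho=\rho^*,\qquad c_i=c_i^*,\qquad\lambda_{ip}=\begin{cases}1&\text{if }p\in P_i^*,\\0&\text{otherwise}\end{cases}\tag{3}$$
satisfy (1). Since $U=\emptyset$, part a) shows that $\sum_{i\in A}\lambda_{ip}=1\ge\tau(A)$ for all $p\in Q$. Hence $\bar\rho\le\rho^*$, and b) applies. ∎

We compare partitions by their *score* $\max_iR(P_i,C_i)/\alpha_i$. A partition is an $\alpha$-cover exactly when its score is at most $\rho^*$.

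**Algorithm 2**

1. Run Algorithm 1 for all $r\in\mathcal R$, all $I\subset[k]$, and all $(q_i)_{i\in I}\in P^I$.
2. Return a partition of least score among those found.

*Proof of Theorem 1a).* One of the inputs tried is correct and has $I=\{i:P_i^*\ne\emptyset\}$. By Lemma 2c) it yields an $\alpha$-cover, so the output is an $\alpha$-cover too. There are at most $km^2(m+1)^k$ runs. Each run, including the computation of its score, takes polynomial time. ∎

*Remark 1.* Polytopes were used only for the running time. Algorithm 2 returns an $\alpha$-cover for arbitrary containers, provided the radii and the convex programs are computed exactly. The choice $\alpha_i=k$, $J=[k]$ is always admissible.

## 4 A Randomized Branching Scheme

We now remove the factor $(m+1)^k$ from the running time, for polytopal containers. The idea is that if the present reference points do not suffice, the dual solution of the relaxation puts substantial weight on the clusters that still lack one.

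When Step 4 of Algorithm 1 is reached, let $y_p\ge0$ ($p\in Q$) be the multipliers of (2) in an optimal dual solution. They can be computed in polynomial time. By linear programming duality,
$$\rho+\sum_{p\in Q}y_p\Big(\tau(A)-\sum_{i\in A}\lambda_{ip}\Big)\ \ge\ \bar\rho\qquad\text{for every solution of (1).}\tag{4}$$
For $Q\neq\emptyset$, let $w$ be the probability distribution on $Q$ proportional to $y$. If $A=\emptyset$ or $y=0$, let $w$ be uniform on $Q$ instead.

**Algorithm 3**

For each $r\in\mathcal R$, set $I=\emptyset$ and repeat the following steps.

1. Run Algorithm 1, and store the partition if one is returned.
2. If $Q=\emptyset$ or $I=[k]$, go on to the next $r$.
3. Draw $p$ according to $w$ and, independently, $i$ uniformly from $[k]\setminus I$. Set $q_i=p$ and add $i$ to $I$.

Finally, return a stored partition of least score, if there is one.

**Lemma 3.** *Suppose Algorithm 1 does not return an $\alpha$-cover on a correct input. Then $Q\ne\emptyset$, $I\ne[k]$, and the input produced by Step 3 of Algorithm 3 is correct with probability at least*
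$$\frac{1-\tau(I\cap J)}{k-|I|}.$$

*Proof.* Lemma 2 gives $Q\ne\emptyset$ and $U\ne\emptyset$, so $I\neq[k]$. The new input is correct if and only if $p\in P_i^*$. This has probability $w(Q\cap U)/(k-|I|)$, so it remains to show $w(Q\cap U)\ge1-\tau(A)$.

If $A=\emptyset$, then $Q\subset U$ by Lemma 2a), and we are done. Otherwise $\bar\rho>\rho^*$ by Lemma 2b). Insert the values (3) into (4). By Lemma 2a), the sum $\sum_{i\in A}\lambda_{ip}$ is 1 on $Q\setminus U$ and 0 on $Q\cap U$. Thus
$$\tau(A)\sum_{p\in Q}y_p-\sum_{p\in Q\setminus U}y_p\ \ge\ \bar\rho-\rho^*\ >\ 0.$$
It follows that $y\ne0$ and $w(Q\setminus U)<\tau(A)$. ∎

**Theorem 2.** *Let $k$ be part of the input and let $C_1,\dots,C_k$ be polytopes. Put $\sigma=\max_i\sigma(C_i)$, and define $a^*$ as in Corollary 1 from the sorted values $\sigma(C_i)$. With probability at least $1/2$ one can compute*

*a) a $\min\{k,1+\sigma\}$-approximation in time $k^k\cdot\mathrm{poly}$;*

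*b) for any rational $\varepsilon>0$, a $(1+\varepsilon)a^*$-approximation in time $k!\,(1+1/\varepsilon)^k\cdot\mathrm{poly}$.*

*Proof.* Suppose that $1-\tau(I\cap J)\ge\gamma_t>0$ whenever $|I|=t<k$. Consider the pass of Algorithm 3 with $r=r^*$. Its first input is correct, and a correct input with $I=[k]$ yields an $\alpha$-cover by Lemma 2c). By Lemma 3 and backward induction on $|I|$, this pass finds an $\alpha$-cover with probability at least
$$\pi=\prod_{t=0}^{k-1}\frac{\gamma_t}{k-t}.$$
So the best result of $\lceil1/\pi\rceil$ independent runs is an $\alpha$-cover with probability at least $1-1/e>1/2$.

a) If $k\le1+\sigma$, take $\alpha_i=k$ and $J=[k]$. Then we may use $\gamma_t=(k-t)/k$, which gives $\pi=k^{-k}$. Otherwise take $\alpha_i=1+\sigma$ and $J=\emptyset$. Then $\gamma_t=1$ gives $\pi=1/k!\ge k^{-k}$.

b) Take $\alpha_i=(1+\varepsilon)a^*$ and $J=\{i:a^*<1+\sigma(C_i)\}$. The proof of Corollary 1 shows $|J|\le a^*$. Hence $\tau(J)\le1/(1+\varepsilon)$, so $J$ is admissible and we may use $\gamma_t=\varepsilon/(1+\varepsilon)$. ∎

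## 5 Lower Bounds

### 5.1 The Approximation Factors

A vertex coloring of a hypergraph is *proper* if no edge is monochromatic. We use the main theorem of Guruswami and Lee in the following form.

**Proposition 1** ([9]). *For all fixed integers $g,K,N\ge2$, it is NP-hard to distinguish between the following two cases for a $gK$-uniform hypergraph.*

*(Yes) There is a coloring with $K$ colors in which every edge contains at least $g-1$ vertices of every color.*

*(No) There is no proper coloring with $N$ colors.*

Each edge will be represented by a block of coordinates, in which the radius of a cluster reflects the fraction of the edge that it contains. For an integer $h\ge2$ and $\sigma\ge1$ let
$$L=\Big\{x\in\mathbb R^h:\ \sum_tx_t=0\Big\},\qquad D_\sigma=\{x\in L:\ -\sigma\le x_t\le1\text{ for all }t\}.$$
Let $u_t=e_t-\frac1h(1,\dots,1)\in L$, where $e_t$ is the $t$-th unit vector.

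The set $D_\sigma$ is a container in the space $L$. It is the intersection of a simplex with a dilated reflection of that simplex. For $\sigma=1$, it was used in [2, Lemma 4.5] to bound the size of core-sets from below.

**Lemma 4.** *With radii taken in $L$, the following hold.*

*a) $-D_\sigma\subset\sigma D_\sigma$.*

*b) $R(\{u_1,\dots,u_h\},D_\sigma)\ge1-1/h$.*

*c) If $\theta\ge1/(1+\sigma)$, $T\subset[h]$ and $|T|\le\theta h$, then $R(\{0\}\cup\{u_t:t\in T\},D_\sigma)\le\theta$.*

*Proof.* a) This follows from $[-1,\sigma]\subset[-\sigma^2,\sigma]$.

b) Suppose all $u_t$ lie in $c+\rho D_\sigma$ with $c\in L$. The $t$-th coordinate of $u_t$ gives $1-1/h-c_t\le\rho$. Now average over $t$.

c) For $x,c\in L$, we have $x\in c+\theta D_\sigma$ if and only if $x_t-\theta\le c_t\le x_t+\sigma\theta$ for all $t$. The $t$-th coordinates of the points to be covered lie in $[-1/h,1-1/h]$ if $t\in T$, and in $[-1/h,0]$ otherwise. So it suffices to find $c\in L$ with $c^-\le c\le c^+$, where
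$$c_t^-=\begin{cases}1-\frac1h-\theta&\text{if }t\in T,\\-\theta&\text{otherwise,}\end{cases}\qquad c_t^+=\sigma\theta-\frac1h.$$
From $(1+\sigma)\theta\ge1$ we get $c^-\le c^+$ and $\sigma\theta\ge1/2$. Moreover,
$$\sum_tc_t^-\le|T|-\theta h\le0\le h\sigma\theta-1=\sum_tc_t^+.$$
Hence the segment from $c^-$ to $c^+$ meets $L$. ∎

*Proof of Theorem 1b).* If $\sigma_i=\infty$, replace it by $\alpha_i$. This only restricts the class of instances and does not change $J$.

*Constants.* For $i\in J$ we have $1/(1+\sigma_i)<1/\alpha_i$. Since $\tau(J)>1$, there are rational numbers $\theta_i$ with
$$\frac1{1+\sigma_i}\le\theta_i<\frac1{\alpha_i}\quad(i\in J),\qquad\sum_{i\in J}\theta_i>1.$$
For $i\notin J$ put $\theta_i=1/(2\alpha_i)$. Then $\alpha_i\theta_i<1$ for all $i$. Choose an integer $K\ge2$ so large that $h=K^2$ and $b_i=\lfloor K\theta_i\rfloor-1$ satisfy
$$b_i\ge0\quad(i\in J),\qquad\sum_{i\in J}b_i\ge K,\qquad1-\frac1h>\alpha_i\theta_i\quad(i\in[k]).\tag{5}$$
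We apply Proposition 1 with $g=K$ and $N=k$. Note that $\tau(J)>1$ forces $k\ge2$.

*Construction.* Let $(V,E)$ be an $h$-uniform hypergraph with $E\neq\emptyset$. Number the vertices within each edge from 1 to $h$. For $v\in V$ define $p_v\in L^E$ as follows: its block for an edge $f$ is $u_t$ if $v$ is the $t$-th vertex of $f$, and 0 if $v\notin f$. Put
$$P=\{p_v:v\in V\},\qquad C_i=\theta_i\prod_{f\in E}D_{\sigma_i}.$$

Deleting the last coordinate of each block identifies $L^E$ with $\mathbb R^n$, where $n=(h-1)|E|$. Each $C_i$ is then a container given by $2h|E|$ rational inequalities, and $\sigma(C_i)\le\sigma_i$ by Lemma 4a). The construction takes polynomial time.

If all $\alpha_i$ are equal and all $\sigma_i$ are equal, then $J=[k]$. In this case we choose all $\theta_i$ equal, and the containers are identical.

*In the Yes case, $\rho^*\le1$.* By (5), the $K$ colors can be distributed among the indices $i\in J$ so that $i$ receives at most $b_i$ of them. Let $V_i$ be the set of vertices whose color was given to $i$. Any $b$ colors together occupy at most
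$$K^2-(K-b)(K-1)\le(b+1)K$$
vertices of an edge. Hence $|V_i\cap f|\le(b_i+1)K\le\theta_ih$ for every edge $f$. Applying Lemma 4c) in each block shows that $\{p_v:v\in V_i\}$ lies in a translate of $C_i$. These translates cover $P$.

*A partition with $R(P_i,C_i)\le\alpha_i$ for all $i$ gives a proper $k$-coloring.* Give $v$ the color $i$ if $p_v\in P_i$. Suppose an edge $f$ had only vertices of color $i$. Projecting to the block of $f$ and using Lemma 4b) and (5), we would get
$$R(P_i,C_i)\ge\frac{1-1/h}{\theta_i}>\alpha_i,$$
a contradiction.

So in the Yes case every $\alpha$-cover induces a proper $k$-coloring, and in the No case none does. An algorithm that computes $\alpha$-covers therefore distinguishes the two cases. ∎

*Remark 2.* The number $N$ in Proposition 1 is an arbitrary constant. The same proof thus shows that the problem stays NP-hard if the algorithm may use any constant number of translates of each set $\alpha_i\rho^*C_i$.

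### 5.2 The Running Time

An instance of $k\times k$ Hitting Set consists of sets $S_1,\dots,S_N\subset[k]\times[k]$. The question is whether there are $b_1,\dots,b_k\in[k]$ such that $\{(1,b_1),\dots,(k,b_k)\}$ meets every $S_j$.

Lokshtanov, Marx and Saurabh [11, Sect. 2] proved that, under the Exponential Time Hypothesis (ETH), this cannot be decided in time $2^{o(k\log k)}\cdot\mathrm{poly}$. Their result holds even if every $S_j$ contains at most one element of each row $\{i\}\times[k]$.

**Theorem 3.** *Assuming ETH, no deterministic algorithm computes a $2^k$-approximation for $k$-containment in time $2^{o(k\log k)}\cdot\mathrm{poly}$, even if $C_1,\dots,C_k$ are (different) axis-parallel boxes in $\mathbb R^k$. The same holds for bounded-error randomized algorithms if ETH is assumed for such algorithms.*

*Proof.* Take sets $S_1,\dots,S_N$ with at most one element in each row, and let $M=k+N(k+1)$. Choose distinct integers $z_{j\ell}\in\{k+1,\dots,M\}$ for $j\in[N]$ and $\ell\in[k+1]$. Let $P$ consist of the points $p^{j\ell}\in\mathbb Z^k$ with
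$$p^{j\ell}_i=\begin{cases}b&\text{if }(i,b)\in S_j,\\z_{j\ell}&\text{if }S_j\text{ misses row }i.\end{cases}$$
The containers are
$$C_i=\{x\in\mathbb R^k:\ |x_i|\le2^{-k}/3,\ \ |x_t|\le M\text{ for }t\ne i\}.$$
Call a partition *flat* if, for every $i$, all points of $P_i$ have the same $i$-th coordinate.

If $b_1,\dots,b_k$ is a solution, the boxes $b_ie_i+C_i$ cover $P$, so $\rho^*\le1$. In a $2^k$-approximation, the $i$-th coordinates within $P_i$ then differ by at most $2/3$. They are integers, so the partition is flat.

Conversely, take a flat partition. Let $\beta_i$ be the common $i$-th coordinate in $P_i$, with $\beta_i=1$ if $P_i$ is empty. For each $j$ there is an $\ell\in[k+1]$ with $z_{j\ell}\notin\{\beta_1,\dots,\beta_k\}$. If $p^{j\ell}\in P_i$, then $p_i^{j\ell}=\beta_i\neq z_{j\ell}$, and so $(i,\beta_i)\in S_j$. Hence $b_i=\min\{\beta_i,k\}$ defines a solution.

The hitting set instance is therefore solvable if and only if a computed $2^k$-approximation is flat. This reduction and the one in [11] are deterministic, so the randomized statement follows by the usual error reduction. ∎

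A related effect is known in general metric spaces. There, $k$-center with prescribed different radii has no polynomial constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [6].

## 6 Special Container Shapes

### 6.1 Ellipsoids

Combining Theorem 1a) with Euclidean core-sets shows that ellipsoids need not be counted in $\tau(J)$. We assume that they are given by rational positive definite matrices.

**Corollary 2.** *Fix $k$, a rational $\varepsilon>0$, and rational factors $\alpha_i\geq1$. Suppose that each container is an ellipsoid or a polytope, and that $\alpha_i=1+\varepsilon$ for the ellipsoids. Suppose also that $\sum1/\alpha_i\le1$, where the sum runs over the polytopes with $\alpha_i<1+\sigma(C_i)$. Then an $\alpha$-cover can be computed in polynomial time.*

*Proof.* We may assume $\varepsilon\le1$. By [1], every finite nonempty set $S$ in a Euclidean space has a subset $T$ of size $O(\varepsilon^{-2})$ whose smallest enclosing ball, dilated by $1+\varepsilon$ about its center, contains $S$.

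For each ellipsoid $C_i$, use the inner product defined by $C_i$ and try all sets $T_i\subset P$ up to this size. Put the unassigned points of the dilated ball into $P_i$; the choice $T_i=\emptyset$ stands for $P_i=\emptyset$. Cover the remaining points with the polytopes by Algorithm 2. If points remain and there are no polytopes, discard the choice.

When each $T_i$ is such a subset of $P_i^*$, the ellipsoidal parts have radius at most $(1+\varepsilon)\rho^*$. The remaining instance then has optimal value at most $\rho^*$. So a partition of least score is an $\alpha$-cover. Centers and squared radii of the balls are rational and can be found by convex quadratic programming, so all comparisons can be made exactly. ∎

In particular, 2-containment with one ellipsoid and one arbitrary polytope has an approximation scheme. Two parallelotopes are handled exactly by [4, Lemma 4d)]. Thus for $k=2$, the factor $\sqrt{2n/(n+1)}$ of [4, Lemma 4c)] for ellipsoids and parallelotopes improves to $1+\varepsilon$.

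### 6.2 Identical Containers

Theorem 3 relies on the containers being different. For identical containers, the exponential dependence on $k$ can be avoided at the cost of a factor less than 2.

**Lemma 5.** *If $C_1=\dots=C_k=C$ is a polytope, a $\min\{2k-1,\,1+\sigma(C)\}$-approximation can be computed in polynomial time, with $k$ part of the input.*

*Proof.* We give two algorithms and take the better result.

First run the greedy algorithm of [8] with the distance $R(\{p,q\},C)$. It selects $k$ points, each farthest from those selected before. Let $\delta$ be the largest distance of a point of $P$ from the selected set. If $\delta>0$, there are $k+1$ points at pairwise distance at least $\delta$, and two of them lie in the same optimal part. Hence $\delta\le\rho^*$, and Lemma 1a) gives the factor $1+\sigma(C)$.

For the second algorithm we use the inequality
$$R(S\cup T,C)\le R(S,C)+R(T,C)\qquad\text{if }S\cap T\ne\emptyset\tag{6}$$
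from [5, Theorem 5]. It follows from $S\cup T\subset S+T-q$ for $q\in S\cap T$.

Let $G_r$ be the graph on $P$ that joins $p$ and $q$ when $R(\{p,q\},C)\le r$. Take the least $r\in\mathcal R$ for which $G_r$ has at most $k$ components, and return these components. Every optimal part is a clique of $G_{r^*}$, so $r\le r^*$. Thus each returned set lies in a component of $G_{r^*}$.

Such a component is a union of $t\le k$ optimal parts, which can be connected by $t-1$ edges. These $2t-1$ sets each have radius at most $\rho^*$. They can be ordered so that each one after the first meets an earlier one. By (6), the component has radius at most $(2k-1)\rho^*$. ∎

We leave open whether the factor $\min\{k,1+\sigma(C)\}$ itself can be reached for identical containers in time polynomial in $k$, and whether Theorem 2 can be derandomized.
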